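\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Gradient-Only Methods Cannot Accelerate beyond\\ Logarithmic Factors under Nonconvex Weak Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak strong convexity requires the strong convexity inequality, with constant $\alpha$, only between a point and its nearest minimizer. It holds locally for factorized low rank problems. For $L$-smooth and possibly nonconvex functions with this property, gradient descent has complexity $O(\kappa\log\frac1\varepsilon)$, where $\kappa=L/\alpha$. In this paper, we prove that for large $\kappa$ and in sufficiently high dimension, every deterministic method that evaluates only gradients needs $\Omega(\frac{\kappa}{\log^2\kappa}\log\frac1\varepsilon)$ evaluations, even when the minimizer is unique. Randomized methods are known to reach the $\sqrt\kappa$ rate in that case, so randomness gives a nearly quadratic advantage. In the same regime, a deterministic method that also evaluates the function at a fraction $\nu$ of its queries needs $\Omega(\min\{\frac{\kappa}{\log^2\kappa},\frac{\sqrt{\kappa/\nu}}{\log\kappa}\}\log\frac1\varepsilon)$ queries. For a unique minimizer, negative curvature at most $\rho$ and $\varepsilon\le1/\kappa$, we determine the deterministic gradient-only complexity to be $(\sqrt\kappa+\rho/\alpha)\log\frac1\varepsilon$, up to a factor of order $\log^2\kappa$.
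\end{abstract}

\section{Introduction}

Many nonconvex objectives behave like strongly convex ones in the direction of their solutions. We consider the minimization of a function $F:\R^D\to\R$ with $L$-Lipschitz gradient and minimum value $F^*$, under the \emph{weak strong convexity} condition
\begin{equation}\label{wsc}
F^*\ge F(x)+\ip{\nabla F(x)}{P(x)-x}+\frac{\alpha}{2}\|P(x)-x\|^2\qquad\text{for all }x,
\end{equation}
where $P(x)$ is a minimizer nearest to $x$. Convexity is not assumed. The condition holds near the solutions of the low rank problem $\min_U f(UU^T)$ with restricted strongly convex and smooth $f$ \cite{LL}, and a close variant holds locally for wide neural networks \cite{aiming}. It gives gradient descent the same rate as on a strongly convex function with condition number $\kappa=L/\alpha$. The natural question is whether it also lets momentum replace $\kappa$ by $\sqrt\kappa$.

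Necoara, Nesterov and Glineur \cite{NNG} proved this for Nesterov's method when $F$ is convex and all extrapolated points have the same nearest minimizer. Li and Lin \cite{LL} could not use that result for the low rank problem. They traced the difficulty to the non-uniqueness of the solution, and obtained acceleration by restricting $U$ to convex sets that contain a single solution. Their paper ends by asking whether the original method accelerates and, more generally, whether the result of \cite{NNG} survives without its uniqueness assumption.

We show that for nonconvex $F$, smoothness and (\ref{wsc}) cannot yield such a result. No choice of step sizes, momentum parameters or gradient-based restarts helps, and neither does making the solution unique. Among all deterministic methods that see only gradients, gradient descent is optimal up to a factor of order $\log^2\kappa$.

\subsection{Related Work}

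With a unique minimizer, (\ref{wsc}) is also called strong star-convexity, and it is the basic case of strong quasar-convexity. The known accelerated methods for these classes use one of three extra ingredients; see also the discussion in \cite{Hermant}.

The first is \emph{function values}. Guminov, Gasnikov and Kuruzov \cite{GGK} minimize over low dimensional subspaces. Hinder, Sidford and Sohoni \cite{HSS} use a binary search and need $O(\sqrt\kappa\log\kappa\log\frac1\varepsilon)$ evaluations of $F$ and $\nabla F$. The second is \emph{randomness}. Wang and Wibisono \cite{WW} obtain the $\sqrt\kappa$ rate with the continuized method of Even et al.\ \cite{Even}. The third is a \emph{bound on the negative curvature}. Hermant et al.\ \cite{HADR} and Gupta and Wojtowytsch \cite{GW} prove acceleration of Nesterov's method when this curvature is of order at most $\sqrt{\alpha L}$. Remark 12 of \cite{GW} suggests that acceleration may fail beyond this level. To our knowledge, it has not been shown that one of these ingredients is necessary.

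The existing lower bounds for convex \cite{NY,Nes}, quasar-convex \cite{HSS} and Polyak--{\L}ojasiewicz \cite{YFL} functions allow the method to read function values. On our class, bounds of that kind cannot exceed the upper bound of \cite{HSS}. We borrow from this literature the quadratic chain of Nesterov \cite{Nes} and the adaptive choice of orthogonal directions \cite{NY,CDHS}.

The closest precedent for our separation is due to Chewi, Bubeck and Salim \cite{CBS}. For finding stationary points in dimension one, they show that either randomness or function values beat every deterministic derivative-only method. The idea of hiding a change of function value between query points appears there, and in a related form in \cite{JKLSZ}. Our difficulty is that (\ref{wsc}) must also hold between the queries, and that the method may return later to inspect any place where something was hidden.

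\subsection{Our Contributions}

All lower bounds below assume that $\kappa$ exceeds a universal constant and that the dimension is large compared with $\kappa$ and the number of queries. The accuracy $\varepsilon$ is the relative squared distance to the minimizer.
\begin{enumerate}
\item Every deterministic gradient-only method needs $\Omega(\frac{\kappa}{\log^2\kappa}\log\frac1\varepsilon)$ queries under (\ref{wsc}), already for a unique minimizer (Theorem \ref{main}). The best previous bound that we know of is the convex one, $\Omega(\sqrt\kappa\log\frac1\varepsilon)$. This separates deterministic from randomized gradient methods by a nearly quadratic gap.
\item Occasional function values do not restore the accelerated rate. To come within a polylogarithmic factor of $\sqrt\kappa\log\frac1\varepsilon$, a deterministic method must evaluate $F$ at an inverse polylogarithmic fraction of its queries (Corollary \ref{fraction}).
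\item For a unique minimizer, negative curvature at most $\rho$ and $\varepsilon\le1/\kappa$, the deterministic gradient-only complexity is $(\sqrt\kappa+\rho/\alpha)\log\frac1\varepsilon$ up to a factor of order $\log^2\kappa$ (Corollary \ref{rho}). Thus the threshold $\sqrt{\alpha L}$ of \cite{HADR,GW} is, up to this factor, the limit for all such methods.
\end{enumerate}

The proof adds long-range links at all dyadic scales to Nesterov's chain. The links reduce the condition number of a chain of length $N$ from order $N^2$ to order $N\log^2N$. Each link is chosen only after the queries that could have exposed its far end, so the method still discovers one coordinate per query.

\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, are positive and universal.

\subsubsection{Assumptions}
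\begin{definition}
The class $\F(\alpha,L)$ consists of the functions with $L$-Lipschitz gradient that have a minimizer $x^*$ with
\begin{equation}\label{star}
\ip{\nabla F(x)}{x-x^*}\ge F(x)-F^*+\frac\alpha2\|x-x^*\|^2\qquad\text{for all }x.
\end{equation}
We say that $F$ has negative curvature at most $\rho$ if $F+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}
Inequality (\ref{star}) forces the minimizer to be unique. Hence lower bounds for $\F(\alpha,L)$ apply to the larger class defined by (\ref{wsc}).

\subsubsection{Oracle model}
\begin{definition}
A $(T,K)$-method is a deterministic procedure that makes at most $T$ adaptive queries and then outputs a point $\hat x$. A query at $x$ returns $\nabla F(x)$. At most $K$ of the queries, also chosen adaptively, return $F(x)$ as well. The method is gradient-only if $K=0$.
\end{definition}
The method may know $\alpha$, $L$, $F^*$ and $R=\|x^*\|$. Its memory and computation are unrestricted, and its queries need not lie in the span of earlier gradients.

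\section{A Link That Gradient Queries Cannot See}

In this section, we construct a function $V(u,w)$ of two real variables. It penalizes $u$ for being far from both $0$ and $w$. Nevertheless, at any $n$ given points of the line $w=1$, its gradient follows a fixed rule and has no component along $w$. The price is a smoothness constant of order $n$.

Let $\beta(t)=t(1-t)$. We first build a bump on $(0,1)$ whose slope is positive at all the given points.

\begin{lemma}\label{bump}
Let $n\ge1$ and $S\subset\R$ with $|S|\le n$. There is a differentiable $\varphi:(0,1)\to\R$ such that $\varphi'$ is $O(n)$-Lipschitz and
\[
\tfrac12\beta^2\le\varphi\le\tfrac32\beta^2,\qquad |\varphi'|=O(n\beta),\qquad \varphi'=3\beta\ \text{ on }S\cap(0,1).
\]
\end{lemma}
\begin{proof}
The proof has three steps.

Step 1. Cut $(0,1)$ into cells at the points where $s=\log\frac{t}{1-t}$ is an integer multiple of $1/20$. We have $dt/ds=\beta$ and $|d\log\beta/ds|=|1-2t|\le1$. So, writing $\beta_I$ for the maximum of $\beta$ on a cell $I$,
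\begin{equation}\label{cell}
\beta\ge e^{-1/20}\beta_I\ \text{ on }I,\qquad e^{-1/20}\beta_I/20\le|I|\le\beta_I/20.
\end{equation}

Step 2. Let $h=3\beta-(\beta^2)'=(1+4t)\beta$, so that $0<h\le5\beta$. For $t\in I$, let $d_I(t)$ be the distance from $t$ to the set formed by $S$ and the endpoints of $I$. The points of $S$ cut $I$ into at most $n+1$ pieces, of lengths $\ell_i$. By the Cauchy--Schwarz inequality,
\[
\int_Id_I=\frac14\sum_i\ell_i^2\ge\frac{|I|^2}{4(n+1)},\qquad\text{so}\qquad
\lambda_I:=\frac{\int_Ih}{\int_Id_I}\le\frac{20(n+1)\beta_I}{|I|}=O(n).
\]

Step 3. On each cell, put $\zeta(t)=\int_{\min I}^t(h-\lambda_Id_I)$. At both endpoints of $I$ we have $\zeta=0$ and $\zeta'=h$. Thus $\zeta$ is continuously differentiable on $(0,1)$, and $\zeta'$ is $O(n)$-Lipschitz. Moreover, $\zeta'=h$ on $S\cap(0,1)$, and $|\zeta'|\le5\beta+\lambda_I|I|=O(n\beta)$.

On $I$, the function $\zeta$ is the difference of two nondecreasing functions that both go from $0$ to $\int_Ih$. By (\ref{cell}),
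\[
|\zeta|\le\int_Ih\le\beta_I^2/4\le\beta^2/2.
\]
Hence $\varphi=\beta^2+\zeta$ has the required properties.
\end{proof}

Between the points of $S$, the bump has to decrease. There, a step towards the origin in $u$ alone increases the function. The second variable $w$ will compensate for this. The slope shown at the given points is
\[
p(t)=\begin{cases}2t,&t\le0,\\3t(1-t),&0\le t\le1,\\2(t-1),&t\ge1.\end{cases}
\]
Note that $p$ does not depend on $S$ and that $p(1)=0$.

\begin{theorem}\label{link}
There is a universal constant $C_V$ such that, for every $n\ge1$ and every $S\subset\R$ with $|S|\le n$, some differentiable $V:\R^2\to\R$ has the following properties.
\begin{enumerate}
\item[(a)] $\nabla V$ is $C_Vn$-Lipschitz.
\item[(b)] $\ip{\nabla V(z)}{z}\ge2V(z)$ for all $z\in\R^2$.
\item[(c)] $V(u,w)\ge\frac1{16}\min\{|u|,|u-w|\}^2$ for all $u,w$.
\item[(d)] $V(1,1)=0$, and $\nabla V(t,1)=(p(t),0)$ for all $t\in S\cup\{1\}$.
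\end{enumerate}
\end{theorem}
\begin{proof}
The proof has four steps. Subscripts $t,u,w$ denote partial derivatives.

Step 1. We define a function $W$ supported on the cone $0\le u\le w$. Fix a nondecreasing $C^2$ function $\chi$ with $\chi(0)=0$, $\chi'(0)=1$, $|\chi|\le1/12$, and $\chi'=0$ outside $(-1,1)$. Take $\varphi$ from Lemma \ref{bump}. For $0<t<1$ and $w>0$, set
\[
a(t)=3t\beta(t)-2\varphi(t),\qquad \sigma(t,w)=\beta(t)\,\chi\Big(\frac{w-1}{\beta(t)}\Big),\qquad\Psi=\varphi+a\sigma.
\]
Since $0\le\varphi\le\frac32\beta^2$ and $\beta\le t$, we have $0\le a\le3\beta$. Therefore
\begin{equation}\label{psi}
\Psi\ge\tfrac12\beta^2-\tfrac14\beta^2=\tfrac14\beta^2,\qquad\Psi_w=a\chi'\ge0,\qquad\Psi_w=0\ \text{ for }w\ge2.
\end{equation}
Let $W(u,w)=w^2\Psi(u/w,w)$ if $0<u<w$, and $W(u,w)=0$ otherwise. In the open cone, with $t=u/w$,
\begin{equation}\label{gradW}
W_u=w\Psi_t,\qquad W_w=2w\Psi-wt\Psi_t+w^2\Psi_w.
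\end{equation}

Step 2. We show that $\nabla W$ is $O(n)$-Lipschitz. With $s=(w-1)/\beta$, we have
\[
\sigma_t=\beta'\big(\chi(s)-s\chi'(s)\big),\qquad\sigma_w=\chi'(s).
\]
As $\chi'$ has compact support, $\sigma=O(\beta)$, $\nabla\sigma=O(1)$ and $\nabla^2\sigma=O(1/\beta)$. Also $a=O(\beta)$, $a'=O(n)$, and $a''=O(n)$ almost everywhere. The product rule gives
\[
\Psi=O(\beta^2),\qquad\nabla\Psi=O(n\beta),\qquad\nabla^2\Psi=O(n).
\]
In the open cone, $\nabla W$ is locally Lipschitz, and almost everywhere
\begin{align*}
W_{uu}&=\Psi_{tt},\qquad W_{uw}=\Psi_t-t\Psi_{tt}+w\Psi_{tw},\\
W_{ww}&=2\Psi-2t\Psi_t+t^2\Psi_{tt}+4w\Psi_w-2tw\Psi_{tw}+w^2\Psi_{ww}.
\end{align*}
Every term with a factor $w$ vanishes for $w>2$ by (\ref{psi}), so these second derivatives are $O(n)$. The cone is convex, so $\nabla W$ is $O(n)$-Lipschitz in it.

Since $w\beta(t)\le\min\{u,w-u\}$, both $W=O(w^2\beta^2)$ and $\nabla W=O(nw\beta)$ tend to zero at the boundary of the cone. Hence $W$ is continuously differentiable on $\R^2$, with $O(n)$-Lipschitz gradient.

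Step 3. By (\ref{psi}) and (\ref{gradW}), in the open cone we have
\[
uW_u+wW_w=2W+w^3\Psi_w\ge2W,\qquad W\ge\frac{u^2(w-u)^2}{4w^2}\ge\frac{\min\{u,w-u\}^2}{16}.
\]
On the line $w=1$ we have $\sigma=\sigma_t=0$ and $\sigma_w=1$. So, for $0<t<1$,
\[
\nabla W(t,1)=\big(\varphi',\,2\varphi-t\varphi'+a\big)=\big(\varphi',\,t(3\beta-\varphi')\big).
\]
This equals $(p(t),0)$ when $t\in S$.

Step 4. We treat the outside of the cone with a fixed convex function. Let $\Pi$ be the projection onto the convex set $\mathcal C=\{(u,w):0\le u\le1,\ u\le w\}$. Put $Q(z)=\|z-\Pi z\|^2$ and $V=W+Q$.

The gradient $\nabla Q(z)=2(z-\Pi z)$ is $2$-Lipschitz, which gives (a). Since $0\in\mathcal C$, we have $\ip{z-\Pi z}{\Pi z}\ge0$. Thus $\ip{\nabla Q(z)}{z}\ge2Q(z)$, which gives (b). Outside the open cone, either $u\le0$ and $Q\ge u^2$, or $u\ge w$ and $Q\ge(u-w)^2/2$. With Step 3, this gives (c).

Finally, the projection of $(t,1)$ onto the strip $0\le u\le1$ lies in $\mathcal C$, so it equals $\Pi(t,1)$. Hence $\nabla Q(t,1)$ is zero for $t\in[0,1]$ and is $(p(t),0)$ otherwise. Since $W$ and $\nabla W$ vanish at $(t,1)$ for $t\notin(0,1)$, we obtain (d).
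\end{proof}

\section{The Curvature of the Linked Chain}\label{chain}

Fix integers $J\ge0$ and $H,M\ge1$. Put $N=2^J$, $d=MN$ and $q=1-\frac1{2H}$. The parameter $H$ is used for function values, and $H=1$ is enough for the main gradient-only bound.

We split $\{1,\dots,d\}$ into $M$ blocks, where block $b$ is $\{(b-1)N+1,\dots,bN\}$. The \emph{level} $j(k)$ of an index $k$ is the largest $j\le J$ such that $2^j$ divides $k$. We call $k$ \emph{inner} if $j(k)<J$, and in that case we define
\[
k^+=k+2^{j(k)}.
\]
The index $k^+$ lies in the same block as $k$ and has a higher level. So the sequence $k,k^+,(k^+)^+,\dots$ reaches the end of the block in at most $J$ steps.

For each inner $k$, let $V_k$ be any function given by Theorem \ref{link} with $n=2^{j(k)}$. The results of this section hold for every choice of the sets $S$. With $\omega_k=q^{2b}$ for $k$ in block $b$, and with $u_0=0$, define
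\begin{equation}\label{energy}
E(u)=\sum_{k=1}^d\omega_k(u_k-u_{k-1})^2+\sum_{k\text{ inner}}\omega_kV_k(u_k,u_{k^+}),\qquad u\in\R^d.
\end{equation}
We measure $u$ in the norm
\[
\|u\|_m^2=\sum_{k=1}^dm_ku_k^2,\qquad m_k=2^{j(k)}\omega_k.
\]
A block has $N/2^{j+1}$ indices of each level $j<J$ and one index of level $J$. Therefore
\begin{equation}\label{mass}
\sum_{k\in\text{block }b}m_k=N(1+J/2)\,q^{2b}.
\end{equation}

Let $r_k=|u_k-u_{k-1}|$. Let $\delta_k=\min\{|u_k|,|u_k-u_{k^+}|\}$ for inner $k$, and $\delta_k=0$ otherwise. Write $E_b=\sum_{k\in\text{block }b}(r_k^2+\delta_k^2)$. Property (c) gives
\begin{equation}\label{Eb}
E(u)\ge\frac1{16}\sum_{b=1}^Mq^{2b}E_b.
\end{equation}
Without the links, $u$ could grow across a block through $N$ small increments. The next lemma shows that $J+1$ terms already account for its growth.

\begin{lemma}\label{bisect}
For every $k$ in block $b$, we have $|u_k|\le2\sqrt{J+1}\,\sum_{i=1}^b\sqrt{E_i}$.
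\end{lemma}
\begin{proof}
Consider indices $l$ and $l'=l+2^j$, where $j\le J$ and $2^j$ divides $l$. We claim that $|u_{l'}|$ is at most $|u_l|$ plus the sum of $j+1$ distinct terms taken from $r_k$ with $l<k\le l'$ and $\delta_k$ with $l<k<l'$.

For $j=0$, this is the triangle inequality. For $j\ge1$, the midpoint $k=l+2^{j-1}$ is inner and $k^+=l'$. If $\delta_k=|u_k|$, we apply the induction hypothesis to the pair $k,l'$. Otherwise $\delta_k=|u_k-u_{l'}|$, so $|u_{l'}|\le\delta_k+|u_k|$, and we apply it to the pair $l,k$. In both cases the only new term is $\delta_k$, which proves the claim.

Taking $j=J$ and using the Cauchy--Schwarz inequality, we get
\[
|u_{bN}|\le|u_{(b-1)N}|+\sqrt{(J+1)E_b},\qquad\text{so}\qquad|u_{bN}|\le\sqrt{J+1}\sum_{i=1}^b\sqrt{E_i}.
\]
For inner $k$, we also have $|u_k|\le|u_{k^+}|+\delta_k$. Iterating this to the end of the block gives $|u_k|\le|u_{bN}|+\sqrt{JE_b}$, and the lemma follows.
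\end{proof}

\begin{theorem}\label{curv}
Let $\alpha_0=\frac1{128NH^2(J+1)^2}$. For all $u\in\R^d$,
\[
\ip{\nabla E(u)}{u}\ge2E(u)\qquad\text{and}\qquad E(u)\ge\frac{\alpha_0}2\|u\|_m^2.
\]
In particular, $E(0)=0$.
\end{theorem}
\begin{proof}
The first sum in (\ref{energy}) is a quadratic form, so the first inequality follows from (b). For the second, Young's convolution inequality gives
\[
\sum_bq^{2b}\Big(\sum_{i\le b}\sqrt{E_i}\Big)^2=\sum_b\Big(\sum_{i\le b}q^{b-i}\,q^i\sqrt{E_i}\Big)^2\le\frac1{(1-q)^2}\sum_bq^{2b}E_b\le64H^2E(u),
\]
where the last step uses (\ref{Eb}). By Lemma \ref{bisect} and (\ref{mass}), $\|u\|_m^2$ is at most $4N(J+1)^2$ times the left side. Hence $\|u\|_m^2\le256NH^2(J+1)^2E(u)$.
\end{proof}

\subsection{Smoothness of the Linked Chain}

Longer links are less smooth, but they act on coordinates with larger weights $m_k$.

\begin{theorem}\label{smooth}
Let $C_0=2(4+C_V)$. For all $u,v\in\R^d$,
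\[
|E(u+v)-E(u)-\ip{\nabla E(u)}{v}|\le\frac{C_0}2\|v\|_m^2.
\]
\end{theorem}
\begin{proof}
With $v_0=0$, property (a) bounds the left side by
\[
\sum_k\omega_k(v_k-v_{k-1})^2+\frac{C_V}2\sum_{k\text{ inner}}m_k(v_k^2+v_{k^+}^2).
\]
The first sum is at most $4\|v\|_m^2$, because $\omega_k$ is nonincreasing and $\omega_k\le m_k$. For a fixed $l$, the indices $k$ with $k^+=l$ lie in the block of $l$ and have distinct levels below $j(l)$. Their weights $m_k$ therefore sum to less than $m_l$. So the second term is at most $C_V\|v\|_m^2$.
\end{proof}

\section{Lower Complexity Bound Analysis}

Let $D\ge2d$. Given orthonormal vectors $e_1,\dots,e_d\in\R^D$, define
\begin{equation}\label{hard}
F(x)=E(u(x))+\|x^\perp\|^2,\qquad u_k(x)=1-\frac{\ip{e_k}{x}}{\sqrt{m_k}},\qquad x^\perp=x-\sum_{k=1}^d\ip{e_k}{x}e_k.
\end{equation}
Let $x^*=\sum_k\sqrt{m_k}\,e_k$. Then $\|x-x^*\|^2=\|u(x)\|_m^2+\|x^\perp\|^2$, and Theorem \ref{curv} gives
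\begin{equation}\label{Fprop}
F(x^*)=0,\qquad F(x)\ge\frac{\alpha_0}2\|x-x^*\|^2,\qquad\ip{\nabla F(x)}{x-x^*}\ge2F(x).
\end{equation}
By Theorem \ref{smooth}, the first order remainder of $F$ along any increment $y$ is at most $\frac{C_0}2\|y\|^2$ in absolute value. This is equivalent to $\nabla F$ being $C_0$-Lipschitz. Hence $F\in\F(\alpha_0,C_0)$.

Algorithm \ref{oracle} chooses the directions and the links while it answers queries. Only the $2^{j(k)}$ queries in rounds $k+1,\dots,k^+$ can move the near end of link $k$ before its far end is known. We answer them with the fixed slope $p$ and construct the link afterwards.

\begin{algorithm}[t]
\caption{Resisting Oracle with Delayed Links}\label{oracle}
\begin{algorithmic}
\FOR{$t=1,\dots,d$}
\STATE Receive $x_t$. Choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$.
\STATE Set $u^t_k=1-\ip{e_k}{x_t}/\sqrt{m_k}$ for $k<t$, and $u_k^t=1$ for $k\ge t$.
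\STATE For each inner $k$ with $k^+=t$, fix $V_k$ by Theorem \ref{link} with $n=2^{j(k)}$ and $S=\{u_k^s:k<s\le k^+\}$.
\STATE Compute $G=\nabla E(u^t)$ from (\ref{energy}), using $(p(u_k^t),0)$ as the gradient of each link not yet fixed.
\STATE Return $-\sum_{k\le t}G_ke_k/\sqrt{m_k}+2\big(x_t-\sum_{k<t}\ip{e_k}{x_t}e_k\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{consistent}
Let $F$ be the function (\ref{hard}) determined at the end of Algorithm \ref{oracle}. Then $u(x_t)=u^t$, and the answer in round $t$ is $\nabla F(x_t)$. If $t$ is a multiple of $N$, then $F(x_t)$ is also determined in round $t$.
\end{lemma}
\begin{proof}
The vector $e_t$ exists because $D>2t-1$. For $k\ge t$, we have $e_k\perp x_t$. This proves that $u(x_t)=u^t$ and that the last term of the answer is $2x_t^\perp$.

Suppose that link $k$ is not yet fixed in round $t$. Then $k^+>t$, so $u^t_{k^+}=1$. If $k<t$, then $u_k^t$ belongs to the set $S$ later used for $V_k$. If $k\ge t$, then $u_k^t=1$. In both cases, (d) gives $\nabla V_k(u_k^t,u_{k^+}^t)=(p(u_k^t),0)$. So $G$ is the true gradient $\nabla E(u^t)$.

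We next check that $G_l=0$ for $l>t$. The quadratic terms that contain $u_l$ have zero gradient, since $u^t_k=1$ for $k\ge t$. The fixed links involve only indices at most $t$. The other links have zero derivative in their second argument, and those with $k>t$ have derivative $p(1)=0$ in the first. Hence the answer is $\nabla F(x_t)$.

If $N$ divides $t$, every inner $k$ satisfies either $k^+\le t$ or $k>t$. In the first case $V_k$ is fixed. In the second, its value is $V_k(1,1)=0$. So $E(u^t)$ and $F(x_t)$ are determined.
\end{proof}

Thus a function value costs the oracle at most one block. We now bound how much of $x^*$ remains undiscovered.

\begin{lemma}\label{general}
Let $J\ge0$ and $H\ge1$ be integers, $N=2^J$ and $R>0$. Assume that
\[
L/\alpha\ge128\,C_0NH^2(J+1)^2,\qquad D\ge2\big(T+(K+H+1)N\big).
\]
For every $(T,K)$-method on $\R^D$, there is $F\in\F(\alpha,L)$ with $F^*=0$ and $\|x^*\|=R$ such that
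\[
\frac2\alpha F(\hat x)\ge\|\hat x-x^*\|^2\ge\frac{R^2}8\,4^{-(K+T/N)/H}.
\]
If $J=0$, then $F$ is convex.
\end{lemma}
\begin{proof}
The proof has three steps.

Step 1. Let $b=K+\lfloor T/N\rfloor+1$ and $M=b+H$, so that $D\ge2d$. Replacing $F(x)$ by $\lambda_1F(x/\lambda_2)$ with $\lambda_1,\lambda_2>0$ preserves the condition number. If $\lambda_1$ and $\lambda_2$ are fixed in advance, they can be absorbed into the method. We may therefore assume that $L=C_0$ and $R^2=\sum_km_k$. The hypothesis then reads $\alpha\le\alpha_0$.

Step 2. Run the method against Algorithm \ref{oracle}. A gradient query uses one round. For a query that also asks for the value, submit the same point repeatedly until a round whose number is a multiple of $N$ has been completed. This uses at most $N$ rounds, and the value is then available by Lemma \ref{consistent}.

Submit the output $\hat x$ in one more round. Its number is at most $T+KN+1\le bN$. Fill the remaining rounds with arbitrary points. By Lemma \ref{consistent}, the method has received the true answers for the resulting $F\in\F(\alpha,L)$. As it is deterministic, its output on $F$ is $\hat x$.

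Step 3. We have $u_k(\hat x)=1$ for all $k>bN$. By (\ref{mass}),
\[
\frac{\|\hat x-x^*\|^2}{R^2}\ge\frac{\sum_{i=b+1}^Mq^{2i}}{\sum_{i=1}^Mq^{2i}}\ge q^{2b}(1-q^{2H})\ge\frac12\,4^{-b/H},
\]
where we use $q^{2H}\le1/e$ and $q\ge2^{-1/H}$. Since $b\le K+T/N+1$, this is the distance bound. The bound on $F(\hat x)$ follows from (\ref{Fprop}). For $J=0$ there are no links, and $F$ is a convex quadratic.
\end{proof}

Choosing $J$ and $H$ gives our main result.

\begin{theorem}\label{main}
There are universal constants $\kappa_0$ and $C$ with the following property. Let $\kappa=L/\alpha\ge\kappa_0$, $R>0$, $T\ge1$, $0\le K\le T$ and $D\ge C(T+(K+1)\kappa)$. For every $(T,K)$-method on $\R^D$, there is $F\in\F(\alpha,L)$ with $F^*=0$ and $\|x^*\|=R$ such that
\begin{equation}\label{mainbound}
\frac2\alpha\big(F(\hat x)-F^*\big)\ge\|\hat x-x^*\|^2\ge\frac{R^2}8\exp\left(-C\,\frac{T\log^2\kappa}{\kappa}-C\sqrt{\frac{KT}\kappa}\,\log\kappa\right).
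\end{equation}
\end{theorem}
\begin{proof}
Let $\tilde\kappa=\kappa/(1152\,C_0\log^2\kappa)$. Take $\kappa_0\ge128C_0$ so large that $\tilde\kappa\ge1$ for all $\kappa\ge\kappa_0$. Set
\[
H=\max\big\{1,\lfloor\sqrt{K\tilde\kappa/T}\rfloor\big\}.
\]
Since $K\le T$, we have $H^2\le\tilde\kappa$. Let $N=2^J$ be the largest power of two that does not exceed $\tilde\kappa/H^2$. Then $J+1\le3\log\kappa$ and $NH\le\kappa$, so both hypotheses of Lemma \ref{general} hold.

We have $N\ge\tilde\kappa/(2H^2)$ and $\frac12\sqrt{K\tilde\kappa/T}\le H\le1+\sqrt{K\tilde\kappa/T}$. Therefore
\[
\frac KH+\frac T{NH}\le2\sqrt{\frac{KT}{\tilde\kappa}}+\frac{2TH}{\tilde\kappa}\le\frac{2T}{\tilde\kappa}+4\sqrt{\frac{KT}{\tilde\kappa}}.
\]
Substituting this into Lemma \ref{general} proves (\ref{mainbound}).
\end{proof}

We say that a method \emph{reaches accuracy $\varepsilon$} on a class if it guarantees $\|\hat x-x^*\|^2\le\varepsilon R^2$ for every function of the class with $\|x^*\|=R$, in every dimension. Solving (\ref{mainbound}) for $T$ gives the following statement.

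\begin{corollary}\label{fraction}
Let $\kappa\ge\kappa_0$, $\varepsilon\le1/64$ and $0\le\nu\le1$. If a $(T,K)$-method with $K\le\nu T$ reaches accuracy $\varepsilon$ on $\F(\alpha,L)$, then
\[
T\ge c\min\left\{\frac\kappa{\log^2\kappa},\ \frac{\sqrt{\kappa/\nu}}{\log\kappa}\right\}\log\frac1\varepsilon,
\]
where the second term of the minimum is omitted for $\nu=0$.
\end{corollary}

\subsection{Comparison to Gradient Descent}

Suppose that $F$ satisfies (\ref{wsc}), with any set of minimizers, and let $x^+=x-\nabla F(x)/L$. Smoothness gives $\|\nabla F(x)\|^2\le2L(F(x)-F^*)$. Expanding the square and using (\ref{wsc}), we get the known estimate \cite{NNG}
\[
\|x^+-P(x^+)\|^2\le\|x^+-P(x)\|^2\le(1-1/\kappa)\,\|x-P(x)\|^2.
\]
So gradient descent needs at most $\lceil\kappa\log\frac1\varepsilon\rceil$ queries. By Corollary \ref{fraction}, no deterministic gradient-only method improves on this by more than a factor $O(\log^2\kappa)$.

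The lower bound also transfers to two related classes.

\subsubsection{Star-convex functions}
These are the functions that satisfy (\ref{star}) with $\alpha=0$. For $T\ge2$, apply Theorem \ref{main} with $K=0$ and $\kappa=\max\{\kappa_0,T\log^2T\}$. The exponent in (\ref{mainbound}) is then bounded. Hence, in sufficiently high dimension, every deterministic gradient-only method with $T$ queries has
\[
F(\hat x)-F^*\ge\frac{c\,LR^2}{T\log^2T}
\]
on some $L$-smooth star-convex function. For convex functions, Nesterov's method attains $O(LR^2/T^2)$ with the same oracle.

\subsubsection{Strongly quasar-convex functions}
Here the right side of (\ref{star}) is multiplied by some $\gamma\in(0,1]$ \cite{HSS}. This class contains $\F(\gamma\alpha,L)$. So Corollary \ref{fraction} holds for it with $\kappa/\gamma$ in place of $\kappa$.

\section{Acceleration with a Curvature Bound or with Randomness}

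In this section, we compare Theorem \ref{main} with the upper bounds that are available under an extra ingredient. Let $\alpha<L$, $0<\eta\le1/L$ and $\theta=\sqrt{\alpha\eta}$. Starting from $x_0=z_0=0$, consider
\begin{equation}\label{agd}
\begin{aligned}
y_k&=z_k+s_k(x_k-z_k),\\
x_{k+1}&=y_k-\eta\nabla F(y_k),\\
z_{k+1}&=(1-\theta)z_k+\theta y_k-\tfrac\theta\alpha\nabla F(y_k).
\end{aligned}
\end{equation}
The choice $s_k=1/(1+\theta)$ is Nesterov's method with constant momentum $(1-\theta)/(1+\theta)$.

The next theorem is not new. Part (i) is contained in \cite[Theorem 11]{GW}; see also \cite{HADR}. Part (ii) is a discrete form of the continuized argument of \cite{Even,WW}. We include a proof so that both sides of the separation can be checked here.

\begin{theorem}\label{upper}
Let $F\in\F(\alpha,L)$ and $\|x^*\|=R$. Assume one of the following.
\begin{enumerate}
\item[(i)] $F$ has negative curvature at most $\rho\le\sqrt{\alpha/\eta}$, and $s_k=1/(1+\theta)$.
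\item[(ii)] $s_k=\xi_k^\theta$, where the $\xi_k$ are independent and uniform on $[0,1]$.
\end{enumerate}
Then recursion (\ref{agd}) satisfies $\mathbb E\|z_k-x^*\|^2\le(\kappa+1)(1-\theta)^kR^2$.
\end{theorem}
\begin{proof}
Let $\Phi_k=F(x_k)-F^*+\frac\alpha2\|z_k-x^*\|^2$ and $g_k=\nabla F(y_k)$. Expanding the square gives
\begin{align*}
\frac\alpha2\|z_{k+1}-x^*\|^2={}&\frac\alpha2\Big((1-\theta)\|z_k-x^*\|^2+\theta\|y_k-x^*\|^2-\theta(1-\theta)\|z_k-y_k\|^2\Big)\\
&-\theta\ip{g_k}{y_k-x^*}-\theta(1-\theta)\ip{g_k}{z_k-y_k}+\frac\eta2\|g_k\|^2.
\end{align*}
We add $F(x_{k+1})\le F(y_k)-\frac\eta2\|g_k\|^2$ and apply (\ref{star}) at $y_k$. The result is $\Phi_{k+1}\le(1-\theta)(\Phi_k+\Gamma_k)$, where
\[
\Gamma_k=F(y_k)-F(x_k)+\theta\ip{g_k}{y_k-z_k}-\frac{\alpha\theta}2\|y_k-z_k\|^2.
\]

In case (i), we have $x_k-y_k=\theta(y_k-z_k)$. So $\Gamma_k\le\frac12(\rho-\alpha/\theta)\|x_k-y_k\|^2\le0$.

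In case (ii), let $\psi(s)=F(z_k+s(x_k-z_k))$. The density of $s_k$ is $s^{1/\theta-1}/\theta$. Conditionally on the past,
\[
\mathbb E\big[\psi(s_k)+\theta s_k\psi'(s_k)\big]=\int_0^1\big(s^{1/\theta}\psi(s)\big)'\,ds=F(x_k),
\]
so $\mathbb E\,\Gamma_k\le0$. In both cases, the claim follows from $\Phi_0\le(L+\alpha)R^2/2$.
\end{proof}

With $\eta=1/L$, part (ii) reaches accuracy $\varepsilon$ in expectation with $O(\sqrt\kappa\log\frac\kappa\varepsilon)$ gradients and no function values. In particular, it does so on the hard functions of Theorem \ref{main}. Part (i) matches our lower bound over the whole range of $\rho$, up to the logarithms.

\begin{corollary}\label{rho}
Let $\kappa\ge\kappa_0$, $0\le\rho\le L$ and $\varepsilon\le1/\kappa$. Let $T^*$ be the least number of queries with which a deterministic gradient-only method reaches accuracy $\varepsilon$ on the functions in $\F(\alpha,L)$ with negative curvature at most $\rho$. Then
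\[
c\Big(\sqrt\kappa+\frac\rho{\alpha\log^2\kappa}\Big)\log\frac1\varepsilon\le T^*\le C\Big(\sqrt\kappa+\frac\rho\alpha\Big)\log\frac1\varepsilon.
\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem \ref{upper}(i) with $\eta=\min\{1/L,\alpha/\rho^2\}$.

For the lower bound, apply Lemma \ref{general} with $J=K=0$ and $H=\lfloor\sqrt{\kappa/(128C_0)}\rfloor$. This gives the classical bound $T^*\ge c\sqrt\kappa\log\frac1\varepsilon$ on convex functions, which suffices when $\rho/\alpha<\kappa_0$.

Otherwise, note that every function in $\F(\alpha,\rho)$ belongs to $\F(\alpha,L)$ and has negative curvature at most $\rho$. Corollary \ref{fraction}, applied to $\F(\alpha,\rho)$ with $\nu=0$, gives the second term.
\end{proof}

Table \ref{summary} collects the bounds.

\begin{table}[h]
\caption{Queries needed on $\F(\alpha,L)$ in high dimension, for $\kappa\ge\kappa_0$ and $\varepsilon\le1/\kappa$. Universal constants and the common factor $\log\frac1\varepsilon$ are omitted.}\label{summary}
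\begin{center}
\begin{tabular}{l||c|c}\hline
Method & Upper bound & New lower bound\\\hline\hline
Deterministic, gradients only & $\kappa$ \cite{NNG} & $\kappa/\log^2\kappa$\\
The same, negative curvature $\le\rho$ & $\sqrt\kappa+\rho/\alpha$ \cite{HADR,GW} & $\sqrt\kappa+\rho/(\alpha\log^2\kappa)$\\
Deterministic, with function values & $\sqrt\kappa\log\kappa$ \cite{HSS} & --\\
Randomized, gradients only & $\sqrt\kappa$ \cite{WW} & --\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

We have shown that, in high dimension, weak strong convexity and smoothness allow a deterministic gradient-only method to gain at most a factor of order $\log^2\kappa$ over gradient descent. Our hard functions have a unique minimizer, so they satisfy the projection assumption of \cite{NNG} automatically. The obstruction is negative curvature.

This has a consequence for the low rank problem of \cite{LL}. Any proof of the $\sqrt\kappa$ rate for a deterministic momentum method without function values must use more than (\ref{wsc}) and smoothness. The two-point curvature bound that Li and Lin establish on their constraint sets is information of this kind. Our theorem is not a lower bound for $f(UU^T)$ itself, whose negative curvature tends to zero near the solution set.

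Two questions remain open. The first is whether the factor $\log^2\kappa$ can be removed from Theorem \ref{main}. The second is whether the dependence on $\nu$ in Corollary \ref{fraction} is attained between the two extremes of no function values and a function value at every query.

\small
\begin{thebibliography}{99}
\bibitem{LL} H. Li and Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959, 2017.
\bibitem{aiming} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175, 2019.
\bibitem{Hermant} J. Hermant. Acceleration for Polyak--{\L}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
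\bibitem{GGK} S. Guminov, A. Gasnikov, and I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. \emph{Computational Management Science}, 20, 2023.
\bibitem{HSS} O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020.
\bibitem{WW} J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851, 2023.
\bibitem{Even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e, and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. In \emph{NeurIPS}, 2021.
\bibitem{HADR} J. Hermant, J.-F. Aujol, C. Dossal, and A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. Preprint, 2024.
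\bibitem{GW} K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{YFL} P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. In \emph{COLT}, 2023.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{CBS} S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.
\bibitem{JKLSZ} M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
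\end{thebibliography}

\end{document}
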